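# A Short Proof of Uniform Coverage in a Stationary/Nonstationary Time-Varying Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Andrews and Li (2025). The theorem states that their confidence interval for the coefficient of a time-varying AR(1) model has correct asymptotic coverage, uniformly over stationary, local-to-unity, and unit root behavior. The proof uses the fact that the square of an AR(1) process is again an AR(1) process. The mean of the squared process controls the endogenous initial condition, and its fluctuations control both the denominator of the t-statistic and the smoothing bias. Apart from textbook facts, only the martingale central limit theorem and its functional version are imported. We also show that a second-derivative bound, which the original proof uses but the original statement omits, cannot be dropped.

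## 1 Introduction

The persistence of an economic time series can change over the sample, so that it looks stationary at some dates and integrated at others. Andrews and Li (2025), hereafter AL, study an AR(1) model whose parameters are deterministic functions of time. They invert a local t-test to obtain a confidence interval (CI) for the AR coefficient at a given date. Their main result, Theorem 7.1, says that the coverage probability converges to the nominal level uniformly over the parameter space. (All references to AL are to the arXiv version of November 2024.)

AL's proof runs through Sections B.2–B.12 of their supplement and uses ten lemmas. It treats three regimes, evaluates fourth moments by enumerating index patterns, and bounds fourteen remainder terms in the stationary numerator. It also draws on Hansen (1992) for convergence to stochastic integrals, and on Andrews, Cheng, and Guggenberger (2020) for continuity of the critical values. We know of no other proof.

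This paper contributes a much shorter one, based on three observations.

First, the squared process satisfies a first-order recursion. Its expectation gives one variance estimate that is valid in every regime. Its centered version gives one bound for weighted averages, which replaces the fourth-moment enumeration and disposes of the stationary remainders together.

Second, when the series is measured from its value at the start of the estimation window, the initial condition enters only as a linear drift. The variance of the drift vanishes at a unit root, so that case needs no separate argument. The numerator of the t-statistic is, up to a negligible term, a continuous function of the path, so no theorem on convergence of stochastic integrals is needed.

Third, once the t-statistic is known to converge along every drifting sequence, continuity of its limit law in the localizing parameter follows automatically.

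The theorem is proved for AL's parameter space and bandwidths, including a uniform second-derivative bound that their proof invokes but their list of conditions leaves out. Remark 4.1 shows that the theorem is false without this bound. Two of AL's other conditions turn out to be unnecessary.

Several ingredients come from earlier work. From AL we keep the division into local-to-unity and stationary sequences, the backward expansion of the initial condition, and the cancellation of the linear bias over a symmetric window. Squaring an autoregression is a classical device for constant coefficients; see Phillips (1987) and Phillips and Magdalinos (2007), and also Giraitis and Phillips (2006). Measuring the series from its initial value follows Elliott (1999) and Müller and Elliott (2003). The reduction of uniformity to subsequences is that of Andrews, Cheng, and Guggenberger (2020). Our continuity argument is the familiar one that a continuously convergent sequence has a continuous limit.

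For constant coefficients, the uniform validity of CI's like that of Stock (1991) is due to Mikusheva (2007), whom we follow in approximating distribution functions uniformly. Holberg and Ditlevsen (2023) treat vector autoregressions. Andrews, Li, and Zheng (2026) remove the initial condition by changing the regression. None of these papers allows the coefficient to vary over the sample, and none of their results is used below.

Sections 2 and 3 recall the model and the CI. Section 4 states the theorem and the supporting results, and the Appendix proves them. Limits are taken as $n\to\infty$, and a "sequence" may be indexed by any infinite set of integers.

## 2 Model

The observations satisfy

$$
Y_t=\mu_t+X_t,\qquad X_t=\rho_tX_{t-1}+\sigma_tU_t,\qquad t=1,\dots,n, \tag{2.1}
$$

where $\rho_t=\rho(t/n)$, $\mu_t=\mu(t/n)$, and $\sigma_t=\sigma(t/n)>0$ for nonrandom functions on $[0,1]$. There is a filtration $\{\mathcal G_t\}$ such that, for $t\ge1$, $X_0$ and $U_t$ are $\mathcal G_t$-measurable and

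$$
E(U_t\mid\mathcal G_{t-1})=0,\qquad E(U_t^2\mid\mathcal G_{t-1})=1,\qquad E(U_t^4\mid\mathcal G_{t-1})\le M\quad\text{a.s.}, \tag{2.2}
$$

with $M\in[1,\infty)$ fixed. The parameter of interest is $\rho(\tau)$ for a fixed $\tau\in(0,1)$.

## 3 Confidence Interval for $\rho(\tau)$

Given a bandwidth $h=h_n$, let

$$
T_1:=\lfloor n\tau\rfloor-\lfloor nh/2\rfloor,\qquad T_2:=\lfloor n\tau\rfloor+\lfloor nh/2\rfloor,\qquad T_0:=T_1-1,\qquad N:=T_2-T_0 .
$$

Unmarked sums run over $t=T_1,\dots,T_2$. Regress $Y_t$ on a constant and $Y_{t-1}$ over these $N$ periods. Let $\widehat\rho$ be the slope, and let $\widehat\sigma^2$ be the residual sum of squares divided by $nh$. The t-statistic is

$$
T_n(\rho_0):=\frac{D_n^{1/2}(\widehat\rho-\rho_0)}{\widehat\sigma},\quad\text{where } D_n:=\sum(Y_{t-1}-\overline Y)^2\ \text{ and }\ \overline Y:=N^{-1}\sum Y_{t-1}. \tag{3.1}
$$

AL write $nh$ for the number of observations in their sample means. We use the exact number $N$, as a regression with an intercept does. Set $T_n:=0$ if $D_n=0$ or $\widehat\sigma=0$.

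Let $B$ be a standard Brownian motion and $Z$ an independent $\mathcal N(0,1)$ variable. Put $I_0^*:=B$ and

$$
I_\psi^*(s):=\int_0^se^{-\psi(s-u)}dB(u)+(2\psi)^{-1/2}e^{-\psi s}Z\quad\text{for }0<\psi<\infty .
$$

With $I^*_{D,\psi}:=I^*_\psi-\int_0^1I^*_\psi$, define

$$
J_\psi:=\frac{\int_0^1I^*_{D,\psi}\,dB}{\big(\int_0^1I^{*2}_{D,\psi}\,ds\big)^{1/2}}\quad\text{for }\psi<\infty,\qquad J_\infty\sim\mathcal N(0,1). \tag{3.2}
$$

Write $H_\psi$ for the distribution function of $J_\psi$ and $c_\psi(p)$ for its $p$ quantile. Let $\psi_n(\rho_0):=-nh\ln\rho_0$ if $\rho_0>0$, and $\psi_n(\rho_0):=\infty$ otherwise. For $\alpha\in(0,1)$ and a fixed $\varepsilon_1\in(0,2)$, AL's interval is

$$
CI_{n,\tau}:=\big\{\rho_0\in[-1+\varepsilon_1,1]:\ c_{\psi_n(\rho_0)}(\alpha/2)\le T_n(\rho_0)\le c_{\psi_n(\rho_0)}(1-\alpha/2)\big\}. \tag{3.3}
$$

## 4 Asymptotics

### 4.1 Parameter Space

Let $F$ be the joint law of $X_0$ and the errors. The space $\Lambda_n$ consists of all $\lambda=(\rho,\mu,\sigma^2,\kappa,b,F)$ that meet the following conditions. All constants are fixed and finite, and each $\varepsilon_j$ is positive.

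(i) The functions $\rho,\mu,\sigma^2$ have Lipschitz constants at most $L_1,L_2,L_3$. Their values lie in $[-1+\varepsilon_1,1]$, a fixed bounded interval, and a fixed compact subset of $(0,\infty)$, respectively.

(ii) For $|s-\tau|\le\varepsilon_2$, $\rho(s)=1-\kappa(s)/b$ with $b\in[\varepsilon_3,\infty]$. Here $\kappa$ is twice continuously differentiable, $0\le\kappa\le C_4$, $|\kappa'|\le L_4$, and $\kappa(\tau)\ge\varepsilon_4$.

(iii) On the same interval, $\mu=C_{\mu1}e^{-\varphi/b}+C_{\mu2}$, where $\varphi\ge0$ has Lipschitz constant at most $L_5$.

(iv) The errors are stationary and satisfy (2.2).

(v) $EX_0^2\le C_5n$.

(vi) $|\kappa''|\le L_6$.

Conditions (i)–(v) are those listed by AL. They invoke (vi) when bounding the term $A_{c1,1}$ in the proof of their Lemma 7.8(a).

Little of this structure is needed. Define

$$
r:=\rho(\tau),\qquad\delta:=1-r,\qquad\gamma:=1-r^2,\qquad\text{so that }\ \varepsilon_1\delta\le\gamma\le2\delta .
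$$

For a constant $K\ge1$, let $\Theta_n$ be the set of models (2.1)–(2.2) in which:

- $-1+\varepsilon_1\le\rho\le1$, $K^{-1}\le\sigma^2\le K$, and $EX_0^2\le Kn$;
- $\mu$ and $\sigma^2$ are $K$-Lipschitz; and
- $|\rho(s)-r|\le K\delta|s-\tau|$ for $|s-\tau|\le\varepsilon_2$.

Condition (ii) gives $1/b\le\delta/\varepsilon_4$. Hence, for suitable $K$, every model satisfying (i)–(v) lies in $\Theta_n$. Condition (vi) serves only to control the bias

$$
\beta_n:=(N\gamma)^{-1/2}\sum(\rho_t-r),\qquad\text{with }\beta_n:=0\text{ if }r=1. \tag{4.1}
$$

### 4.2 Correct Asymptotic Size

**Assumption 1 (Bandwidth).** $h\to0$ and $nh\to\infty$.

**Assumption 2 (Undersmoothing).** $nh^5\to0$.

**Theorem 4.1 (Uniform Coverage; AL, Theorem 7.1).** *If Assumptions 1 and 2 hold, then*

$$
\liminf_{n\to\infty}\inf_{\lambda\in\Lambda_n}P_\lambda\big(\rho(\tau)\in CI_{n,\tau}\big)=\limsup_{n\to\infty}\sup_{\lambda\in\Lambda_n}P_\lambda\big(\rho(\tau)\in CI_{n,\tau}\big)=1-\alpha .
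$$

**Remark 4.1.** (a) The proof applies to any subsets of $\Theta_n$ on which $\beta_n\to0$ uniformly. Thus condition (iii) and stationarity of the errors can be dropped. Since $\beta_n=O((nh^3)^{1/2})$ uniformly on $\Theta_n$, condition (vi) can also be dropped when $nh^3\to0$.

(b) In general, (vi) is needed. Suppose that $\Lambda_n$ is nonempty, $L_1,L_4>0$, and $C_4>\varepsilon_4$. Suppose also that Assumptions 1 and 2 hold with $nh^3\to\infty$, as for $h=n^{-1/4}$. Then the infimum of the coverage probability over (i)–(v) tends to zero. Section A.8 proves this.

### 4.3 Preliminaries

From here on, Assumption 1 is in force, so $N/(nh)\to1$. We consider a sequence of models in $\Theta_n$ and suppress the dependence of $r,\delta,\gamma$ on $n$. The letter $C$ denotes constants that depend neither on $n$ nor on the model, and bounds are asserted for large $n$.

The statistics $\widehat\rho$ and $T_n$ are unchanged if $Y_t$ is replaced by $(Y_t-\mu(\tau))/\sigma(\tau)$. After enlarging $K$, we may therefore assume that $\mu(\tau)=0$ and $\sigma(\tau)=1$. By (2.1),

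$$
u_t:=Y_t-rY_{t-1}=\sigma_tU_t+(\rho_t-r)Y_{t-1}+\nu_t,\quad\text{where }\nu_t:=\mu_t-\rho_t\mu_{t-1}. \tag{4.2}
$$

For $T_0\le t\le T_2$ we have $|t/n-\tau|\le h$, and so

$$
|\rho_t-r|\le C\delta h,\qquad|\sigma_t-1|+|\mu_t|\le Ch,\qquad|\nu_t|\le Ch(\delta+N^{-1}). \tag{4.3}
$$

The last bound uses $\nu_t=(\mu_t-\mu_{t-1})+(1-\rho_t)\mu_{t-1}$.

**Lemma 4.1 (Variance of the Process).** *For $T_0\le t\le T_2$,*

$$
|\gamma EX_t^2-1|\le C\{h+(1+n\delta)^{-1}\}.
$$

In particular, $\delta EY_t^2\le C$. With $\|\cdot\|_2$ denoting the $L^2$ norm, (4.2) and (4.3) then give

$$
\|u_t-\sigma_tU_t\|_2\le Ch(\delta^{1/2}+N^{-1})\quad\text{for }T_1\le t\le T_2 . \tag{4.4}
$$

Let $A_n:=\sum(Y_{t-1}-\overline Y)u_t$, so that $\widehat\rho-r=A_n/D_n$ and $T_n(r)=A_n/(\widehat\sigma D_n^{1/2})$. The next lemma reduces the problem to the pair $(A_n,D_n)$.

**Lemma 4.2 (Studentization).** *We have $N^{-1}\sum u_t^2\to_p1$. If $P(D_n>0)\to1$ and $A_n^2/D_n=O_p(1)$, then $\widehat\sigma^2\to_p1$.*

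### 4.4 The Local-to-Unity Case

We first write $J_\psi$ without a stochastic integral. For $0\le\psi<\infty$, let

$$
V(s):=I^*_\psi(s)-I^*_\psi(0),\qquad G(s):=B(s)-(\psi/2)^{1/2}Zs .
$$

Since $dI^*_\psi=-\psi I^*_\psi ds+dB$, we have $V(s)=G(s)-\psi\int_0^sV$. The unique solution of this equation is

$$
V(s)=G(s)-\psi\int_0^se^{-\psi(s-u)}G(u)\,du. \tag{4.5}
$$

Define the functionals

$$
\mathcal D(f):=\int_0^1f^2-\Big(\int_0^1f\Big)^2,\qquad\mathcal A_\psi(f):=\tfrac12\{f(1)^2-1\}-f(1)\int_0^1f+\psi\mathcal D(f).
$$

In (3.2), substitute $I^*_{D,\psi}=V-\int_0^1V$ and $dB=dV+\psi I^*_\psi ds$. Itô's formula $\int_0^1V\,dV=\frac12\{V(1)^2-1\}$ then yields

$$
J_\psi=\mathcal A_\psi(V)/\mathcal D(V)^{1/2}. \tag{4.6}
$$

**Theorem 4.2 (Local-to-Unity and Unit Root Limit).** *If $N\delta\to\psi\in[0,\infty)$, then $T_n(r)\to_dJ_\psi$.*

### 4.5 The Stationary Case

Let $y_t:=\gamma^{1/2}Y_t$ and $\eta_n:=(N\delta)^{-1/2}+h$. The stationary case rests on the following bound.

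**Lemma 4.3 (Weighted Averages).** *If $N\delta\ge1$, then for all nonrandom weights with $|w_t|\le1$,*

$$
E\Big|N^{-1}\sum w_ty_{t-1}\Big|+E\Big|N^{-1}\sum w_t(y_{t-1}^2-1)\Big|\le C\eta_n .
$$

**Theorem 4.3 (Stationary Limit).** *If Assumption 2 holds, $N\delta\to\infty$, and $\beta_n\to\beta\in\mathbb R$, then $T_n(r)\to_d\mathcal N(\beta,1)$.*

### 4.6 The Family of Limit Distributions

The last lemma connects the two limit theorems to the critical values.

**Lemma 4.4 (Continuity).**

*(a) Each $H_\psi$ is continuous, and $\mathcal D(V)>0$ a.s. for $\psi<\infty$.*

*(b) If $\psi_k\to\psi$ in $[0,\infty]$, then $\sup_x|H_{\psi_k}(x)-H_\psi(x)|\to0$.*

Part (a) uses only (4.5) and (4.6). Part (b) is deduced from part (a) and Theorems 4.2 and 4.3.

## Appendix: Proofs

We use two results for a square-integrable martingale difference array $\{\xi_{nj},\mathcal F_{nj}\}$.

**CLT** (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). Suppose that $\sum_jE(\xi_{nj}^2\mid\mathcal F_{n,j-1})\to_pv$ for a constant $v\ge0$, and that $\sum_jE(\xi_{nj}^4\mid\mathcal F_{n,j-1})\to_p0$. Then $\sum_j\xi_{nj}\to_d\mathcal N(0,v)$.

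**FCLT** (Billingsley, 1999, Theorem 18.2). Suppose that $\sum_{j\le Ns}E(\xi_{nj}^2\mid\mathcal F_{n,j-1})\to_ps$ for each $s\in[0,1]$, and that $\sum_{j\le N}E\xi_{nj}^4\to0$. Then $\sum_{j\le Ns}\xi_{nj}\Rightarrow B(s)$ in $D[0,1]$.

In both statements, the fourth-moment condition implies the Lindeberg condition of the cited result. We also use Pólya's theorem: distribution functions that converge weakly to a continuous one converge uniformly.

### A.1 Proof of Theorem 4.1

On $\Lambda_n$, conditions (ii) and (vi) give $|\rho'|+|\rho''|\le C\delta$ near $\tau$. The window is symmetric about $\lfloor n\tau\rfloor$, so $|\sum(t/n-\tau)|\le N/n$. By Taylor's theorem and Assumption 2, uniformly on $\Lambda_n$,

$$
|\beta_n|\le C(N\delta)^{1/2}(n^{-1}+h^2)\to0 .
$$

We claim that

$$
\Delta_n:=\sup_{\lambda\in\Lambda_n}\sup_x\big|P_\lambda(T_n(r)\le x)-H_{\psi_n(r)}(x)\big|\to0. \tag{A.1}
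$$

If not, the inner supremum stays away from zero along some sequence of models. Passing to a subsequence, we may assume that $N\delta\to\psi\in[0,\infty]$. Then $\psi_n(r)\to\psi$ as well. For finite $\psi$ this holds because $-\ln r=\delta\{1+o(1)\}$, and for $\psi=\infty$ because $\psi_n(r)\ge nh\delta$.

Theorems 4.2 and 4.3 give $T_n(r)\to_dJ_\psi$. By Pólya's theorem and Lemma 4.4, both distribution functions in (A.1) converge uniformly to $H_\psi$. This contradiction proves (A.1).

Each $H_\psi$ is continuous. Hence $H_\psi(c_\psi(p))=p$, and the bound $\Delta_n$ also applies to $P_\lambda(T_n(r)<x)$. By (3.3), every coverage probability is within $2\Delta_n$ of $1-\alpha$. ∎

### A.2 Proof of Lemma 4.1

Let $\omega:=\varepsilon_1/4$, $\varepsilon:=\min\{\varepsilon_2,\tau,1-\tau,\omega/K\}$, and $m:=\lfloor n\varepsilon/2\rfloor$. We have $1-|r|\ge\gamma/2\ge2\omega\delta$, while $|\rho(s)-r|\le\omega\delta$ for $|s-\tau|\le\varepsilon$. Therefore

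$$
|\rho_t|\le1-\omega\delta\quad\text{for }T_0-m\le t\le T_2. \tag{A.2}
$$

Squaring (2.1) gives

$$
X_t^2=\rho_t^2X_{t-1}^2+\sigma_t^2+\big\{2\rho_t\sigma_tX_{t-1}U_t+\sigma_t^2(U_t^2-1)\big\}. \tag{A.3}
$$

For $t\ge2$, the term in braces is a martingale difference. Since $EX_1^2\le Cn$ and $|\rho_t|\le1$, it follows that $EX_t^2\le Cn$ for all $t\le n$. It also follows that $q_t:=\gamma EX_t^2-1$ satisfies

$$
q_t=\rho_t^2q_{t-1}+(\rho_t^2-r^2)+\gamma(\sigma_t^2-1).
$$

On the range in (A.2), the last two terms are bounded in absolute value by $C\delta|t/n-\tau|$. Iterating $m$ times from any $t\in[T_0,T_2]$ gives

$$
|q_t|\le C(1+n\delta)e^{-\omega\delta m}+C\delta\sum_{j=0}^{m-1}(1-\omega\delta)^j\Big(h+\frac jn\Big).
$$

The first term is at most $C/(1+n\delta)$, because $m\ge n\varepsilon/4$. The second term vanishes if $\delta=0$. Otherwise it is at most $C\{h+\min(1,1/(n\delta))\}$, because $j/n\le1$, $\sum_j(1-\omega\delta)^j\le(\omega\delta)^{-1}$, and $\sum_jj(1-\omega\delta)^j\le(\omega\delta)^{-2}$. ∎

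### A.3 Proof of Lemma 4.2

Both $U_t$ and $U_t^2-1$ are martingale differences with bounded variances, so their averages over the window tend to zero in probability. By (4.3) and (4.4), $\|u_t-U_t\|_2\le Ch$. Hence $\overline u:=N^{-1}\sum u_t\to_p0$ and $N^{-1}\sum u_t^2\to_p1$. The second claim follows from the least squares identity

$$
nh\,\widehat\sigma^2=\sum u_t^2-N\overline u^2-A_n^2/D_n .\qquad∎
$$

### A.4 Proof of Theorem 4.2

Define

$$
\zeta_n:=N^{1/2}\delta Y_{T_0},\qquad W_n(s):=N^{-1/2}\sum_{j=1}^{\lfloor Ns\rfloor}u_{T_0+j},\qquad V_n(s):=N^{-1/2}\big(Y_{T_0+\lfloor Ns\rfloor}-Y_{T_0}\big).
$$

*Step 1: $(\zeta_n,W_n)\Rightarrow((\psi/2)^{1/2}Z,B)$.* By (4.4), replacing $u_t$ with $\sigma_tU_t$ changes $W_n$ by $O_p(h)$, uniformly in $s$. The resulting process $W_n^\circ$ converges to $B$ by the FCLT.

Next, iterate (2.1) backward $m$ times from $T_0$. This gives

$$
\zeta_n=\sum_{t=T_0-m+1}^{T_0}a_tU_t+R_n,
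$$

with nonrandom $|a_t|\le CN^{1/2}\delta\to0$. The remainder $R_n$ collects the terms in $\mu_{T_0}$ and $X_{T_0-m}$. By (A.2), $EX_{T_0-m}^2\le Cn$, and the boundedness of $(n\delta)^2e^{-2\omega\delta m}$,

$$
ER_n^2\le CN\delta^2\big(h^2+ne^{-2\omega\delta m}\big)=O(h).
$$

By Lemma 4.1 and $N\delta/(1+n\delta)\le N/n$,

$$
N\delta^2EX_{T_0}^2=\frac{N\delta}{1+r}\,\gamma EX_{T_0}^2=\frac{N\delta}{1+r}+O(h)\to\frac\psi2 .
$$

Thus $E\zeta_n^2\to\psi/2$, and so $\sum_ta_t^2\to\psi/2$.

Now take any linear combination of $\zeta_n-R_n$ and finitely many values of $W_n^\circ$. It is a weighted sum of the $U_t$ whose nonrandom weights tend to zero uniformly. The two parts involve disjoint time periods, so its variance converges to that of the same combination of $(\psi/2)^{1/2}Z$ and $B$. The CLT and the Cramér–Wold device give joint finite-dimensional convergence. Tightness of $W_n^\circ$ completes the step.

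*Step 2: $V_n\Rightarrow V$.* By Step 1, $G_n(s):=W_n(s)-\zeta_n\lfloor Ns\rfloor/N\Rightarrow G(s)$. Summing $Y_t-Y_{t-1}=u_t-\delta Y_{t-1}$ and solving the resulting recursion gives

$$
V_n(j/N)=G_n(j/N)-\delta\sum_{i=0}^{j-1}V_n(i/N)=G_n(j/N)-\delta\sum_{i=0}^{j-1}r^{j-1-i}G_n(i/N).
$$

By Skorokhod's representation, we may suppose that $G_n\to G$ uniformly a.s. Also, $N\delta\to\psi$ and $\max_{j\le N}|r^j-e^{-\psi j/N}|\to0$. The right side with $j=\lfloor Ns\rfloor$ therefore converges uniformly to (4.5).

*Step 3: the statistic.* We have $D_n/N^2=\mathcal D(V_n)$ exactly. Substituting $u_t=(Y_t-Y_{t-1})+\delta Y_{t-1}$ in $A_n$ and summing by parts gives

$$
\frac{A_n}N=\frac12\Big\{V_n(1)^2-\frac1N\sum(u_t-\delta Y_{t-1})^2\Big\}-V_n(1)\int_0^1V_n+N\delta\,\mathcal D(V_n).
$$

The average inside the braces tends to one in probability, by Lemma 4.2 and $E(\delta Y_{t-1})^2\le C\delta\to0$. By the continuous mapping theorem,

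$$
(A_n/N,\ D_n/N^2)\to_d(\mathcal A_\psi(V),\ \mathcal D(V)).
$$

The result follows from (4.6) and Lemmas 4.2 and 4.4(a). ∎

### A.5 Proof of Lemma 4.3

Let $x_t:=\gamma^{1/2}X_t$. Since $1/(n\delta)\le N/n$, Lemma 4.1 gives $|Ex_t^2-1|\le Ch$. By (4.3), $|y_t-x_t|\le Ch$, and hence $E|y_t^2-x_t^2|\le Ch$. It therefore suffices to bound the weighted averages of

$$
z_t=x_t\qquad\text{and}\qquad z_t=x_t^2-Ex_t^2 .
$$

By (2.1) and (A.3), each of these satisfies $z_t=\phi_tz_{t-1}+\xi_t$. In the first case, $\phi_t=\rho_t$ and $\xi_t=\gamma^{1/2}\sigma_tU_t$. In the second,

$$
\phi_t=\rho_t^2,\qquad\xi_t=2\gamma^{1/2}\rho_t\sigma_tx_{t-1}U_t+\gamma\sigma_t^2(U_t^2-1).
$$

In both cases, $|\phi_t|\le1-\omega\delta$, $E|z_{T_0}|\le C$, and the $\xi_t$ are martingale differences with $E\xi_t^2\le C\delta$. Solving the recursion gives

$$
\sum w_tz_{t-1}=g_{T_0}z_{T_0}+\sum g_t\xi_t,
$$

with nonrandom $|g_t|\le\sum_{j\ge0}(1-\omega\delta)^j=(\omega\delta)^{-1}$. Because the $\xi_t$ are uncorrelated,

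$$
E\Big|N^{-1}\sum w_tz_{t-1}\Big|\le\frac{C\{1+(N\delta)^{1/2}\}}{N\delta}\le C(N\delta)^{-1/2}.\qquad∎
$$

### A.6 Proof of Theorem 4.3

Here $\eta_n\to0$. By Lemma 4.3, $\overline y:=N^{-1}\sum y_{t-1}=O_p(\eta_n)$ and

$$
\gamma D_n/N=N^{-1}\sum y_{t-1}^2-\overline y^2\to_p1 .
$$

Let $d_t:=\gamma^{-1/2}(\rho_t-r)$, so that $\beta_n=N^{-1/2}\sum d_t$. By (4.2),

$$
\begin{aligned}
(\gamma/N)^{1/2}A_n={}&N^{-1/2}\sum y_{t-1}\sigma_tU_t+\beta_n-\overline y\,N^{-1/2}\sum\sigma_tU_t\\
&+N^{-1/2}\sum\big\{d_t(y_{t-1}^2-1)+\nu_ty_{t-1}-\overline y\,(d_ty_{t-1}+\nu_t)\big\}.
\end{aligned}
$$

The third term on the right is $O_p(\eta_n)$. By (4.3), $|d_t|+|\nu_t|\le Ch\delta^{1/2}$. Lemma 4.3 and Assumption 2 therefore show that the second line is

$$
O_p\big((N\delta)^{1/2}h\,\eta_n\big)=O_p\big(h+(nh^5)^{1/2}\big)=o_p(1).
$$

It remains to apply the CLT to the first term. Its conditional variances sum to $N^{-1}\sum\sigma_t^2y_{t-1}^2\to_p1$. Its conditional fourth moments sum to at most $CN^{-2}\sum y_{t-1}^4$. Fix $k$ and cut the window into blocks $\mathcal B_1,\dots,\mathcal B_k$ of length $N/k+O(1)$. Lemma 4.3 with indicator weights gives

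$$
N^{-2}\sum y_{t-1}^4\le\sum_{i=1}^k\Big(N^{-1}\sum_{t\in\mathcal B_i}y_{t-1}^2\Big)^2\to_p\frac1k .
$$

Since $k$ is arbitrary, the left side is $o_p(1)$. Thus $(\gamma/N)^{1/2}A_n\to_d\mathcal N(\beta,1)$, and Lemma 4.2 completes the proof. ∎

### A.7 Proof of Lemma 4.4

*(a)* The case $\psi=\infty$ is immediate. For $\psi<\infty$, we use the standard device of conditioning on all but one Gaussian coordinate. Let

$$
g(s):=s^2+\psi s^3/3,\qquad\xi:=\int_0^1g'\,dB\Big/\int_0^1(g')^2 .
$$

The normal variable $\xi$ is nondegenerate. It is uncorrelated with $(B-\xi g,Z)$, and hence independent of it. The function $f(s)=s^2$ solves $f(s)=g(s)-\psi\int_0^sf$. By linearity of (4.5), $V(s)=V^\circ(s)+\xi s^2$, where $V^\circ$ depends only on $(B-\xi g,Z)$.

Given $V^\circ$, both $\mathcal D(V)$ and $\mathcal A_\psi(V)$ are quadratic polynomials in $\xi$. Their leading coefficients are $4/45$ and $1/6+4\psi/45$, both positive. So, for each real $x$, $\mathcal A_\psi(V)^2-x^2\mathcal D(V)$ has degree four in $\xi$. A nonzero polynomial has finitely many roots. Hence $P(\mathcal D(V)=0)=0$ and, by (4.6), $P(J_\psi=x)=0$.

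*(b)* For each $k$, consider the models with $\mu\equiv0$, $\sigma\equiv1$, $X_0=0$, independent fair signs $U_t$, and

$$
\rho\equiv1-\min\{\psi_k/N,\ N^{-1/2}\}.
$$

For large $n$ they lie in $\Theta_n$, and they have $\beta_n=0$ and $N\delta\to\psi_k$. Use any bandwidth satisfying Assumptions 1 and 2. By Theorems 4.2 and 4.3 and Pólya's theorem, we can choose $n_1<n_2<\cdots$ such that the $k$th model at sample size $n=n_k$ satisfies

$$
\sup_x|P(T_n(r)\le x)-H_{\psi_k}(x)|\le1/k\qquad\text{and}\qquad|e^{-N\delta}-e^{-\psi_k}|\le1/k .
$$

Along this diagonal sequence, $N\delta\to\psi$. The same theorems show that its distribution functions converge uniformly to $H_\psi$. The triangle inequality gives the claim. ∎

### A.8 Proof of Remark 4.1(b)

Take admissible constant functions $\mu$ and $\sigma^2$, $X_0=0$, and independent fair signs $U_t$. Fix a finite $b\ge\varepsilon_3$ such that $r=1-\varepsilon_4/b>-1+\varepsilon_1$. For $a>0$, put $\rho=1-\kappa/b$ on $[0,1]$, where

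$$
\kappa(s):=\varepsilon_4+aN^{-1/2}\big\{1-\cos\big(2\pi(s-\tau)/h\big)\big\}.
$$

This function is smooth, equals $\varepsilon_4$ at $\tau$, and tends to $\varepsilon_4$ uniformly. Also, $|\kappa'|\le2\pi a/(N^{1/2}h)\to0$. Hence (i)–(v) hold for large $n$.

The average of the cosine over the window tends to zero, so $\beta_n\to\beta:=-a/(b\gamma^{1/2})$. Theorem 4.3 gives $T_n(r)\to_d\mathcal N(\beta,1)$. By Lemma 4.4(b), the critical values converge to the standard normal ones. The limiting coverage probability can therefore be made arbitrarily small by taking $a$ large. ∎
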